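# Sharp Regret Constants for Fast Uplink Grant Allocation with Gaussian Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fast uplink grant allocation, a base station that serves $n$ devices receives $k$ candidates per slot, with predicted activity probabilities, and grants $l<k$ of them. In this paper, the worst-case Bayesian regret of this sleeping bandit is studied for Gaussian rewards of variance $\sigma^2$ with i.i.d. Gaussian means. The predictions are calibrated and lie in $[1-\epsilon,1]$, and the traffic may depend on past observations. First, an index policy with regret at most $C_{k,l}\,\sigma\sqrt{nlT}$ over $T$ slots is proposed, where $C_{k,l}$ is the value of a convex program. Next, it is proved that no policy can lower this constant when $k$ and $l$ are fixed and $n$, $T/n$, and $\Gamma=n\epsilon+\sqrt{n^3/T}$ tend to infinity. If instead $\Gamma\to0$, the optimal regret is $o(\sqrt{nT})$. Finally, as $k\to\infty$ with $l/k\to\rho\in(0,1)$, the constant is found explicitly, and the optimal exploration bonus is shown to converge to a shifted Pandora's box reservation value.

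**Index Terms:** Machine type communications, fast uplink grant, sleeping bandits, regret lower bounds, Pandora's box.

## I. Introduction

Massive networks contain many machine type devices (MTDs) whose packets are so short that a scheduling request can cost as much as the data. With the fast uplink grant, the base station (BS) skips the request and schedules the MTDs that it predicts to be active. The BS must then learn the value of each MTD's traffic while scheduling.

The authors in [1] model this task as a probabilistic sleeping multi-armed bandit (MAB). Their scheduler multiplies an upper confidence bound (UCB) by the predicted activity probability. They bound the regret by a logarithmic term, which depends on the gaps between probability-weighted means, plus linear terms due to prediction errors. In a massive network, however, these gaps are small, and slight changes in the probabilities can close them. It is therefore natural to ask what can be guaranteed without gaps, and which exploration bonus gives the best guarantee.

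Sleeping MABs with known availability are analyzed in [2]. For semi-bandits with $n$ arms and $l$ plays, the work in [3] gives frequentist bounds $\Omega(\sqrt{nlT})$ and $O(\sqrt{nlT\log T})$. The upper bound is extended to sleeping arms in [4], and randomized policies match it up to logarithmic factors in [5]. Bayesian upper bounds for Gaussian semi-bandits with changing availability appear in [6]. Real-valued availability weights with adversarial losses are treated in [7]. These works do not identify an optimal leading constant. The authors in [8] do find an exact Bayes regret, but for linear bandits with i.i.d. Gaussian candidates and a horizon proportional to the dimension, where greedy selection is optimal.

The main contribution of this paper is a lower bound for the problem of [1] that is tight *including its constant*, for every fixed number $k$ of candidates and $l<k$ of grants. We consider Bayesian regret with Gaussian rewards, a known i.i.d. Gaussian prior, and calibrated predictions in $[1-\epsilon,1]$. The traffic may react to what the BS has observed. Our results are as follows:

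- We define a constant $C_{k,l}$ by a convex program over exploration bonuses. Substituting its solution for the UCB bonus gives regret at most $C_{k,l}\sigma\sqrt{nlT}$ for all $n$ and $T$ (Theorem 1).
- We construct traffic under which every policy has regret at least $(C_{k,l}-o(1))\sigma\sqrt{nlT}$, provided that $n$, $T/n$, and $\Gamma=n\epsilon+\sqrt{n^3/T}$ tend to infinity (Theorem 2). This covers perfect prediction when $n\ll T\ll n^3$.
- We show that the optimal regret is $o(\sqrt{nT})$ when $\Gamma\to0$ (Theorem 3). For $T\gg n^3$, the critical prediction accuracy is thus of order $1/n$.
- For $k\to\infty$ and $l/k\to\rho\in(0,1)$, we solve the program explicitly (Theorem 4). The limiting bonus is unique and is given by Weitzman's reservation value [9].

Several tools are borrowed. Theorem 1 uses the standard Bayesian regret decomposition [10] and, like MOSS [11], removes the bonus once an arm has had its average share of plays. Our traffic uses exponential prices, as in packing algorithms and bandits with knapsacks [12], [13], and price differences, as in back-pressure routing [14]. Weitzman's index has been used for cost-aware Bayesian optimization in [15].

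Section II gives the model, and Section III contains the policy and all proofs. Section IV evaluates the constants, and Section V concludes.

## II. System Model and Problem Formulation

### A. Traffic and Rewards

Fix integers $1\le l<k$ and consider $n\ge k$ MTDs. Their mean utilities $\mu_i$ are i.i.d. $\mathcal N(m_0,\sigma^2/r_0)$, where $m_0\in\mathbb R$, $\sigma>0$, and the integer $r_0\ge1$ are fixed and known. Let $\epsilon\in[0,1]$. Each slot $t=1,\dots,T$ has three steps.

1. The predictor announces a set $\mathcal K_t$ of $k$ candidates and probabilities $P_i(t)\in[1-\epsilon,1]$ for $i\in\mathcal K_t$.
2. The BS grants a set $\mathcal S_t\subset\mathcal K_t$ of $l$ MTDs.
3. Each granted MTD is independently active with probability $P_i(t)$. An active MTD returns an independent $\mathcal N(\mu_i,\sigma^2)$ reward, which the BS observes. An inactive MTD returns nothing.

A *traffic model* is any rule that performs step 1 from the observed history and independent randomness. In particular, it has no access to the means. For $\epsilon=0$, this is the ordinary sleeping MAB with multiple plays.

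Let the *count* $r_i$ be $r_0$ plus the number of rewards received from MTD $i$. Given the history, the means are independent with $\mu_i\sim\mathcal N(m_i,\sigma^2/r_i)$, where $m_i$ is the posterior mean. By scaling, we take $\sigma=1$ in all proofs.

We regard each MTD's rewards as drawn in advance and write $m_{i,r}$ for its posterior mean at count $r$. These sequences are independent across MTDs and have independent increments, with

$$m_{i,r'}-m_{i,r}\sim\mathcal N(0,\,1/r-1/r'),\qquad r'>r. \tag{1}$$

### B. Problem Formulation

Let $\operatorname{top}(\cdot)$ denote the sum of the $l$ largest of $k$ numbers. The regret is $R=\mathbb E\sum_{t\le T}R_t$, where

$$R_t=\mathbb E\Big[\operatorname{top}\big(P_i(t)\mu_i\big)_{i\in\mathcal K_t}\,\Big|\,\text{history up to step 2}\Big]-\sum_{i\in\mathcal S_t}P_i(t)m_i\ \ge 0. \tag{2}$$

The benchmark knows the means and uses the same predictions as the BS, so $R$ measures the cost of learning alone. A benchmark that also sees the true activity earns at least as much, by Jensen's inequality. Hence, our lower bound remains valid if prediction errors are charged as well. Our goal is to find

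$$R^*(n,T,\epsilon)=\inf_{\text{policy}}\ \sup_{\text{traffic model}}R.$$

## III. Proposed Index Policy and Regret Analysis

### A. Admissible Bonuses and Proposed Algorithm

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. For $v\in\mathbb R^k$ and $s\in(0,\infty]^k$, define

$$F(v;s)=\mathbb E\operatorname{top}\big(v_i+Z_i/\sqrt{s_i}\big)_{i\le k}.$$

The function $F$ is nondecreasing in $v$, and it grows by $la$ when $a$ is added to every $v_i$. Since $\operatorname{top}$ is convex, $F$ is nonincreasing in each $s_i$. We also use the bound

$$\mathbb E\big(Z/\sqrt s-h_\eta(s)\big)_+\le\eta,\qquad h_\eta(s)=\big(3/(\eta s^2)\big)^{1/3}, \tag{3}$$

which follows from $(x-h)_+\le x^4/h^3$.

We call a measurable function $b:(0,1]\to\mathbb R$ *admissible* if

$$F\big((-b(s_i))_{i\le k};\,s\big)\le0\quad\text{for all }s\in(0,1]^k, \tag{4}$$

and we define

$$C_{k,l}=\inf_{b\text{ admissible}}\int_0^1b(s)\,ds. \tag{5}$$

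The constraints are convex in $b$. By (3), $h_1+k/l$ is admissible, so $C_{k,l}<\infty$. Taking all $s_i$ equal gives

$$b(s)\ge e_{k,l}/\sqrt s,\qquad e_{k,l}=\tfrac1l\,\mathbb E\operatorname{top}(Z_1,\dots,Z_k)>0. \tag{6}$$

By the monotonicity of $F$, replacing $b(s)$ with $\inf_{s'\le s}b(s')$ preserves admissibility. A nonincreasing admissible $b$ satisfies $0\le b(s)\le s^{-1}\int_0^1 b$. Therefore, Helly's selection theorem and Fatou's lemma show that (5) has a nonincreasing minimizer.

> **Algorithm 1: Index policy.** Take a nonincreasing admissible $b$. Set $\bar r=lT/n$ and $\tilde b(s)=b(\min\{s,1\})-b(1)$. In each slot, grant the $l$ candidates with the largest values of
> $$P_i(t)\Big(m_i+\frac{\sigma}{\sqrt{\bar r}}\,\tilde b(r_i/\bar r)\Big).$$

**Theorem 1.** *For all $n$, $T$, $\epsilon$, and every traffic model, Algorithm 1 satisfies $R\le\sigma\sqrt{nlT}\int_0^1b$. In particular, $R^*\le C_{k,l}\,\sigma\sqrt{nlT}$.*

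*Proof.* Put $s_i=r_i/\bar r$ and $P_i=P_i(t)$. The selection rule and the subadditivity of $\operatorname{top}$ give

$$\sqrt{\bar r}\,R_t\le\sum_{i\in\mathcal S_t}P_i\tilde b(s_i)+\mathbb E_Z\operatorname{top}\Big(P_i\big(Z_i/\sqrt{s_i}-\tilde b(s_i)\big)\Big)_{i\in\mathcal K_t}.$$

The last term is convex in $P\in[0,1]^k$, so it suffices to bound it at the vertices. Setting $P_i=0$ is the same as setting $P_i=1$ and $s_i=\infty$. Lowering any $s_i>1$ to $1$ leaves $\tilde b(s_i)=0$ and can only increase the term. By (4), the term is therefore at most $lb(1)$.

A grant yields a reward with probability $P_i$, and each MTD yields at most one reward at each count. Since $\tilde b$ is nonnegative and nonincreasing,

$$\sqrt{\bar r}\,R\le n\sum_{r\ge1}\tilde b(r/\bar r)+lTb(1)\le n\bar r\int_0^1\tilde b+n\bar r\,b(1)=n\bar r\int_0^1b.$$

Finally, $n\sqrt{\bar r}=\sqrt{nlT}$. ∎

### B. Pricing the States of the MTDs

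The lower bound must handle all policies. The difficulty is that the BS controls the counts, so it can use up the MTDs that the traffic needs to create hard slots. We therefore attach a price to each state of an MTD and raise it as that state becomes scarce. The expected drop in price caused by sampling an MTD acts as an exploration bonus. If the total price is too low, this bonus violates (4), and the violation identifies a hard candidate set.

Fix $0<c<c'<C_{k,l}$. We begin with a discrete form of (5).

**Lemma 1.** *There is $\alpha\in(0,1/4]$ such that the following holds for every integer $J\ge2/\alpha$, with $j_0=\lceil\alpha J\rceil$. If $a_{j_0},\dots,a_{J-1}\ge0$ and $\frac1J\sum_ja_j\le c'$, then there are $j_1,\dots,j_k\in\{j_0,\dots,J-1\}$ with*

$$F\big((-a_{j_i})_i;\,((j_i+1)/J)_i\big)\ge0.$$

*Proof.* Suppose that there is no such tuple. Let $s_*=(j_0+1)/J\le2\alpha$. For $s\in[s_*,1]$, put $a(s)=\min\{a_j:(j+1)/J\le s\}$. By the monotonicity of $F$, the function $a$ satisfies (4) on $[s_*,1]^k$. Moreover, $\int_{s_*}^1a\le c'$, and hence $a(1)\le2c'$.

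For $s<s_*$, put $a(s)=a(1)+h_\eta(s)$. By (3), replacing a coordinate $Z_i/\sqrt{s_i}-a(s_i)$ that has $s_i<s_*$ with the constant $-a(1)$ lowers the expected top by at most $\eta$. Replacing this constant with $Z_i-a(1)$ cannot lower it further. Thus, $a+k\eta/l$ is admissible, and

$$C_{k,l}\le c'+k\eta+4c'\alpha+3(6\alpha/\eta)^{1/3}.$$

This is false if we first choose $\eta$ and then $\alpha$ small enough. ∎

From here through Theorem 2, $J$ is a large integer. Constants in $O(\cdot)$ may depend on $k,l,c,c'$, and the prior, but not on $J$.

Let $\omega=J^{-2}$ and $\Lambda=\{\omega,2\omega,\dots,J^4\omega\}$. A *type* is a pair $\xi=(j,y)$ in

$$\Xi=\{j_0,\dots,J-1\}\times\Lambda,\qquad|\Xi|\le J^5.$$

The *stage* $j$ will record the count of an MTD, and $y$ will record its rescaled posterior mean.

Let $\zeta_j$ be an $\mathcal N\big(0,\frac{J}{j(j+1)}\big)$ variable rounded to the nearest multiple of $\omega$. The variance before rounding is at most $1/(\alpha^2J)$. Define a substochastic matrix on $\Xi$ by

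$$Q\big((j,y),(j+1,y')\big)=\mathbb P(\zeta_j=y'-y),$$

with all other entries zero. The *stock* of type $\xi$ is

$$x(\xi)=J^{-2}+1-\sum_{\xi'}Q(\xi',\xi).$$

It equals $J^{-2}+1$ at stage $j_0$, and $J^{-2}+\mathbb P(y-\zeta_{j-1}\notin\Lambda)$ at later stages. Since $\sum_{y\in\Lambda}\mathbb P(y-\zeta_{j-1}\notin\Lambda)\le\mathbb E|\zeta_{j-1}|/\omega\le J^2$, we have

$$x(\xi)\ge J^{-2},\qquad\sum_\xi x(\xi)\le J^4+2J^3. \tag{7}$$

Given prices $B:\Xi\to[0,\infty)$, define the *toll* of a type by $g(\xi)=J\big(B(\xi)-(QB)(\xi)\big)$.

**Lemma 2.** *Let $J$ be large and $\sum_\xi B(\xi)x(\xi)=cJ^4$. Then there are types $\xi_i=(j_i,y_i)$, $i\le k$, not necessarily distinct, such that every $l$-subset $S$ of $\{1,\dots,k\}$ satisfies*

$$F\big((y_i)_i;\,((j_i+1)/J)_i\big)-\sum_{i\in S}y_i\ \ge\ \sum_{i\in S}g(\xi_i)_+. \tag{8}$$

*Proof.* If some type has $g(\xi)\le0$, take $k$ copies of it. The left side of (8) is then nonnegative and the right side is zero.

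Otherwise, all tolls are positive. The definition of $x$ gives $\frac1J\sum_\xi g(\xi)\le\sum_\xi B(\xi)x(\xi)=cJ^4$. For $\kappa\in\Lambda$, let

$$a_j(\kappa)=\omega\,\big|\{y\in\Lambda:\ y\le\kappa<y+g(j,y)\}\big|.$$

Each $(j,y)$ is counted for at most $g(j,y)/\omega+1$ values of $\kappa$. Hence,

$$\sum_{\kappa\in\Lambda}\frac1J\sum_ja_j(\kappa)\le(c+\omega)J^4.$$

At least $J^4-c'J^3$ elements of $\Lambda$ exceed $c'J$. For large $J$, one of them therefore satisfies $\frac1J\sum_ja_j(\kappa)\le c'$. Fix this $\kappa$ and write $a_j=a_j(\kappa)$.

Since $a_j\le c'J<\kappa$, the interval $[\kappa-a_j,\kappa]$ contains $a_j/\omega+1$ points of $\Lambda$. One of them, say $y^{(j)}$, is not counted in $a_j$. Thus,

$$y^{(j)}\ge\kappa-a_j,\qquad y^{(j)}+g(j,y^{(j)})\le\kappa.$$

Take $j_1,\dots,j_k$ from Lemma 1 and set $y_i=y^{(j_i)}$. The first inequality shows that the value of $F$ in (8) is at least $l\kappa$. The second gives $\sum_{i\in S}(y_i+g(\xi_i))\le l\kappa$. ∎

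### C. Worst-Case Traffic and Regret Lower Bound

Let $H$ be a large integer. Put $L=JH$, $\beta=L^{-1/2}$, $D=J^{12}$, and $d=\sum_\xi\lceil Dx(\xi)\rceil$. By (7), $d\le DJ^4(1+3/J)$.

A *group* consists of $d$ MTDs, a number $p$, and constants $P_i\in[1-J^{-2},1]$. Exactly $\lceil Dx(\xi)\rceil$ of its MTDs are assigned type $\xi$, and an MTD of type $(j,y)$ initially satisfies

$$r_i=jH,\qquad|P_im_i-p-\beta y|\le\beta\omega. \tag{9}$$

When the count of an MTD of type $(j,y)$ reaches $(j+1)H$, its type becomes $(j+1,y+\zeta)$. Here, $\zeta$ is $(m_{i,(j+1)H}-m_{i,jH})/\beta$ rounded to the nearest multiple of $\omega$. The MTD is retired if the new pair is outside $\Xi$. By (1), these transitions have the law $Q$.

Let $N(\xi)$ be the number of rewards received so far from members of the group while they had type $\xi$. We define

$$u(\xi)=\frac{N(\xi)-\sum_{\xi'}N(\xi')Q(\xi',\xi)}{DHx(\xi)},\qquad B(\xi)=\frac{cJ^4}{x(\xi)}\cdot\frac{e^{Ju(\xi)}}{\sum_{\xi'}e^{Ju(\xi')}}. \tag{10}$$

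The quantity $u(\xi)$ estimates the fraction of the stock that has been used up. The prices $B$ satisfy the hypothesis of Lemma 2.

> **Algorithm 2: Traffic for one group.** In each slot:
> 1. Stop if $\max_\xi u(\xi)\ge1-1/J$, or if some type has fewer than $k$ MTDs.
> 2. Apply Lemma 2 to the prices (10).
> 3. Offer $k$ distinct MTDs of the resulting types, with predictions $P_i$. Within each type, prefer MTDs that have already been offered during their current stage.

We first ignore the horizon, extending the policy arbitrarily beyond slot $T$. A run produces at most $dL$ rewards, so it ends almost surely.

**Lemma 3.** *Let $J$ be large, and let $H$ be large in terms of $J$. For every policy, with probability at least $1-1/J$ given the history before the run, the slots of Algorithm 2 satisfy*

$$\sum_tR_t\ge\big(c-O(J^{-1/4})\big)\,d\sqrt L.$$

*Proof.* We proceed in four steps.

*I) No type runs out early.* Say that a *visit* opens when an MTD is first offered in its current stage, and closes when it completes that stage. By the preference rule, each type has at most $k$ open visits at any time.

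For the analysis, reveal all posterior-mean increments of a visit when it opens. These determine its destination type. The choice of the next visit to open depends only on previously revealed increments and independent randomness. Hence, for each $\xi$,

$$M(\xi)=\sum_{\text{visits opened so far}}\big(\mathbf 1\{\text{destination}=\xi\}-Q(\text{origin},\xi)\big)$$

is a martingale in the order of opening. It has at most $dJ\le2J^{17}$ increments, each in $[-1,1]$. By the maximal Azuma inequality, $M(\xi)>-J^9/2$ for all types and times, except with probability at most $J^5e^{-J/16}$.

At most $N(\xi)/H$ MTDs have left type $\xi$. At least $N(\xi')/H$ visits have opened at each type $\xi'$, and at most $kJ^5$ visits are still open in total. The number of MTDs of type $\xi$ is therefore at least

$$Dx(\xi)\big(1-u(\xi)\big)+M(\xi)-kJ^5.$$

While $u(\xi)<1-1/J$, this exceeds $J^9/2-kJ^5\ge k$. Thus, the run ends with $\max_\xi u(\xi)\ge1-1/J$.

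*II) Types track the posterior means.* By (1) and the Gaussian maximal inequality, no $m_i$ moves more than $\beta J^{-1/4}$ from its value at the start of a stage, except with probability at most $2dJe^{-\alpha^2\sqrt J/2}$. The two exceptional probabilities sum to less than $1/J$ for large $J$, and we work outside these events.

Then every MTD of current type $(j,y)$ satisfies

$$|P_im_i-p-\beta y|\le\beta\big(\omega+J\omega+J^{-1/4}+J^{-2}J^{3/4}\big)\le2\beta J^{-1/4}. \tag{11}$$

The four terms come from (9), the roundings, the current stage, and the factor $1-P_i$ times the total movement of $m_i$.

*III) The regret covers the tolls.* Given the history, $P_i\mu_i$ has the law of $P_im_i+\beta P_iZ_i/\sqrt{r_i/L}$, where $\alpha\le r_i/L\le(j_i+1)/J$. Dropping the factor $P_i$ from the noise terms changes the expected top by at most $k\beta J^{-2}/\sqrt\alpha$. Combining (2), (8), and (11) gives

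$$R_t\ge\beta\Big(\sum_{i\in\mathcal S_t}g(\xi_i)_+-5lJ^{-1/4}\Big), \tag{12}$$

where $\xi_i$ is the type of MTD $i$ and $g$ is the current toll.

*IV) The tolls have a large sum.* Let $\Psi(u)=J^{-1}\ln\sum_\xi e^{Ju(\xi)}$. This function satisfies

$$\Psi(u+v)\le\Psi(u)+\langle\nabla\Psi(u),v\rangle+\tfrac J2\|v\|_\infty^2.$$

By (10), a reward from type $\xi$ contributes exactly $g(\xi)/(cJ^4DL)$ to the linear term. In each slot, $\|v\|_\infty\le lJ^2/(DH)$, and at most $dJH$ slots contain a reward. The sum of the quadratic terms is thus at most $1/J$ for large $H$.

Initially $\Psi\le5J^{-1}\ln J$, and at the end $\Psi\ge\max_\xi u(\xi)\ge1-1/J$. Therefore, the tolls of all rewards sum to at least $cJ^4DL\,(1-7J^{-1}\ln J)$.

We apply (12) to the at most $dL$ slots that contain a reward, and $R_t\ge0$ to the others. This yields

$$\sum_tR_t\ge\beta L\Big(cJ^4D\big(1-7J^{-1}\ln J\big)-5lJ^{-1/4}d\Big).$$

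The lemma follows from $\beta L=\sqrt L$ and $d\le DJ^4(1+3/J)$. ∎

It remains to divide almost the whole network into groups. Whether this is possible depends on

$$\Gamma=n\epsilon+\sqrt{n^3/T}.$$

This is the order of the number of MTDs whose means lie within $\epsilon+\sqrt{n/T}$ of a typical mean.

**Theorem 2.** *Fix $k$, $l$, $\sigma$, and the prior. Let $n\to\infty$, $T/n\to\infty$, and $\Gamma\to\infty$, where $\epsilon$ may vary with $n$. Then there are traffic models under which every policy has $R\ge(C_{k,l}-o(1))\,\sigma\sqrt{nlT}$. Consequently,*

$$R^*(n,T,\epsilon)=\big(C_{k,l}+o(1)\big)\,\sigma\sqrt{nlT}.$$

*Proof.* Fix a large $J$ and set $H=\lfloor(1-1/J)\,lT/(nJ)\rfloor$, so that $H\to\infty$. After passing to subsequences, one of the following cases holds:

- (a) $n^3/T\to\infty$. In this case, set $\Delta=\beta\omega$.
- (b) $n\epsilon\to\infty$. In this case, set $\Delta=\min\{\epsilon,J^{-2}\}/(2J)$.

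In both cases, $n\Delta\to\infty$.

*I) Warm-up.* List the $d$ initial types of a group, with multiplicity, as $(j_a,y_a)$ for $a\le d$. Form $d$ disjoint pools of $\lfloor n/d\rfloor$ MTDs, and give the MTDs in pool $a$ the target count $j_aH$. Offer any $k$ MTDs that are below their targets, with predictions equal to $1$, until fewer than $k$ such MTDs remain. Discard those that remain.

*II) Matching.* Divide the real line into cells of length $\Delta$. Assign MTD $i$ of pool $a$ to the cell containing $m_{i,j_aH}-\beta y_a$. Within pool $a$, these values are i.i.d. with law

$$\mathcal N\big(m_0-\beta y_a,\ 1/r_0-1/(j_aH)\big),$$

which tends to the prior in total variation.

Let $\pi_a$ and $\hat\pi_a$ be the true and empirical distributions of the cells in pool $a$. Then

$$\mathbb E\|\hat\pi_a-\pi_a\|_1\le\sum_{\text{cells }I}\sqrt{\pi_a(I)/\lfloor n/d\rfloor}=O\big(\sqrt{d/(n\Delta)}\big)\to0.$$

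Repeatedly choose one MTD from each pool, all in the same cell. The number of disjoint $d$-sets obtained is at least

$$\lfloor n/d\rfloor\Big(1-\sum_a\|\hat\pi_a-\hat\pi_1\|_1\Big)-k,$$

whose expectation is $(1-o(1))\,n/d$.

*III) Predictions.* In case (a), let $p$ be the left endpoint of the cell and set $P_i=1$. Then (9) holds.

In case (b), discard the sets whose cell meets $(-1/J,1/J)$. Their expected number is $O(1/J)\,n/d$. For each other set, let $p$ be the endpoint of its cell nearer to zero. Give its member $i$ from pool $a$ the prediction

$$P_i=(p+\beta y_a)/m_i.$$

For large $H$, the number $p+\beta y_a$ has the sign of $p$ and absolute value at least $1/(2J)$. Also, $m_i$ lies beyond it, away from zero, by at most $\Delta$. Hence,

$$1\ge P_i\ge1-2J\Delta=1-\min\{\epsilon,J^{-2}\},$$

so the predictions are allowed, and (9) holds.

*IV) Running the groups.* Run Algorithm 2 on the groups one after another, and continue arbitrarily afterwards. The warm-up and all runs together produce fewer than $nL\le(1-1/J)\,lT$ rewards. If they have not ended by slot $T$, then more than $lT/J$ of their grants in the first $T$ slots have failed. Each grant fails with conditional probability at most $J^{-2}$. By Markov's inequality, this event has probability at most $1/J$.

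The expected number of groups that finish by slot $T$ and satisfy the bound of Lemma 3 is thus at least $(1-O(1/J)-o(1))\,n/d$. Since every $R_t$ is nonnegative,

$$R\ge\big(c-O(J^{-1/4})-o(1)\big)\,n\sqrt L\ge\big(c-O(J^{-1/4})-o(1)\big)\sqrt{nlT}.$$

Neither the traffic model nor the error terms depend on the policy. Since $c<C_{k,l}$ and then $J$ were arbitrary, the lower bound follows. Theorem 1 gives the matching upper bound. ∎

This theorem shows that, in this regime, the product form of the index in [1] loses nothing to first order once its bonus is replaced by a solution of (5). It also shows that every fixed $\epsilon>0$, however small, leads to the same constant.

### D. Effect of the Prediction Error

Next, we show that the condition on $\Gamma$ cannot be dropped.

**Theorem 3.** *If $\Gamma\le1$, then $R^*(n,T,\epsilon)=O(\Gamma^{1/5}\sqrt{nT})$, with a constant that depends only on $k$, $\sigma$, and the prior.*

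*Proof.* Put $\lambda=\Gamma^{1/5}\sqrt{n/T}\le1$, and note that $\epsilon\le1/n\le1/2$. Grant the $l$ candidates with the largest $P_iU_i$, where $U_i=m_i+h_\lambda(r_i)$. Define

$$V_{i,r}=m_{i,r}+h_\lambda(r)-\mu_i\sim\mathcal N\big(h_\lambda(r),1/r\big).$$

Let $E_{i,r}$ be the event that $V_{i,r}\ge\lambda$ and that some other mean lies within $4V_{i,r}+2\epsilon|\mu_i|$ of $\mu_i$.

In each slot, pair every MTD $i$ chosen only by the BS with a distinct MTD $i'$ chosen only by the benchmark. Since $P_{i'}U_{i'}\le P_iU_i$, the loss $\delta=P_{i'}\mu_{i'}-P_i\mu_i$ satisfies

$$0\le\delta\le(\mu_{i'}-U_{i'})_++(V_{i,r_i})_+.$$

If $\delta>2(\mu_{i'}-U_{i'})_+$, then $\delta\le2V_{i,r_i}$. Moreover, $|\mu_{i'}-\mu_i|\le2\delta+2\epsilon|\mu_i|$ always holds. Hence,

$$\delta\le2(\mu_{i'}-U_{i'})_++2\lambda+2V_{i,r_i}\mathbf 1_{E_{i,r_i}}.$$

Given all means and rewards, an MTD receives at most two grants in expectation at each count. Together with (3), this gives

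$$R\le4k\lambda T+4\sum_{i,r}\mathbb E\big[V_{i,r}\mathbf 1_{E_{i,r}}\big].$$

The other means are independent of $(\mu_i,V_{i,r})$ and have a bounded density. On $\{V_{i,r}\ge\lambda\}$, the conditional probability of $E_{i,r}$ is therefore at most

$$\min\big\{1,\,O(nV_{i,r}+n\epsilon|\mu_i|)\big\}=O\big((nV_{i,r})^{1/3}+n\epsilon|\mu_i|\big).$$

The $L^8$ norm of $V_{i,r}$ is $O(\lambda^{-1/3}r^{-2/3})$ for $r\le\lambda^{-2}$, and $O(r^{-1/2})$ for $r>\lambda^{-2}$. In the second range, we use $V^q\mathbf 1\{V\ge\lambda\}\le\lambda^{q-4}V^4$ for $q\in\{1,4/3\}$. Applying Hölder's inequality and summing over both ranges gives

$$\sum_r\mathbb E\big[V_{i,r}^{4/3}\mathbf 1\{V_{i,r}\ge\lambda\}\big]=O(\lambda^{-2/3}),\qquad\sum_r\mathbb E\big[|\mu_i|V_{i,r}\mathbf 1\{V_{i,r}\ge\lambda\}\big]=O(\lambda^{-1}).$$

Thus, $R=O(\lambda T+n^{4/3}\lambda^{-2/3}+n^2\epsilon/\lambda)$. After division by $\sqrt{nT}$, the three terms are at most $\Gamma^{1/5}$, $\Gamma^{1/3-2/15}=\Gamma^{1/5}$, and $\Gamma^{4/5}$. ∎

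For $T\gg n^3$, Theorems 2 and 3 locate the accuracy at which prediction starts to reduce the worst-case cost of learning. There is no first-order gain while $\epsilon\gg1/n$, and the order of the regret drops once $\epsilon\ll1/n$.

### E. Selection of Many MTDs

We now solve (5) when the numbers of candidates and grants are both large. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put

$$G(z)=\mathbb E(Z-z)_+=\varphi(z)-z\bar\Phi(z).$$

For $\lambda>0$, let $w_\lambda(s)=G^{-1}(\lambda\sqrt s)/\sqrt s$, which is the solution of

$$\mathbb E\big(Z/\sqrt s-w_\lambda(s)\big)_+=\lambda.$$

This is Weitzman's reservation value [9] for a box with prize $Z/\sqrt s$ and opening cost $\lambda$. It is nonincreasing in $s$. For $\rho\in(0,1)$, define

$$C(\rho)=\min_{z\in\mathbb R}\Big\{z+\frac{G(z)}{\rho}+\frac{\bar\Phi(z)}{G(z)}\Big\}. \tag{13}$$

**Theorem 4.** *The minimum in (13) is attained at a unique point $z_\rho$. For all $1\le l<k$,*

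$$2e_{k,l}\le C_{k,l}\le C(l/k).$$

*If $k\to\infty$ and $l/k\to\rho\in(0,1)$, then $C_{k,l}\to C(\rho)$. Moreover, the nonincreasing minimizers of (5) then converge in $L^1(0,1)$ to $w_\lambda+\lambda/\rho$, where $\lambda=G(z_\rho)$.*

*Proof.* Write $\lambda=G(z)$. Differentiation verifies that $2\int_z^\infty G=\bar\Phi(z)-zG(z)$. Hence,

$$\int_0^1w_\lambda=\frac2\lambda\int_0^\lambda G^{-1}=\frac2\lambda\Big(zG(z)+\int_z^\infty G\Big)=z+\frac{\bar\Phi(z)}{G(z)}.$$

The objective in (13) is thus $\int_0^1(w_\lambda+\lambda/\rho)$. It is strictly convex in $\lambda$, because $G^{-1}$ is strictly convex. It tends to infinity as $\lambda\to0$ and as $\lambda\to\infty$, because $w_\lambda(s)\ge G^{-1}(\lambda)\ge-\lambda$. The minimizer therefore exists and is unique.

The lower bound $2e_{k,l}$ follows from (6). For the upper bound, we use the standard identity

$$\operatorname{top}(v)=\min_\theta\Big\{l\theta+\sum_i(v_i-\theta)_+\Big\}. \tag{14}$$

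Taking $\theta=-k\lambda/l$ shows that $w_\lambda+k\lambda/l$ is admissible. This proves $C_{k,l}\le C(l/k)$, and hence $\limsup C_{k,l}\le C(\rho)$.

Now let $b_k$ be nonincreasing minimizers. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to some $b$. Define

$$f_s(\theta)=\rho\theta+\mathbb E\big(Z/\sqrt s-b(s)-\theta\big)_+.$$

Draw $s_1,\dots,s_k$ independently from a finitely supported distribution $\pi$ on $(0,1]$. The empirical law of the variables $Z_i/\sqrt{s_i}-b_k(s_i)$ converges, in expected 1-Wasserstein distance, to the law of $Z/\sqrt s-b(s)$ with $s\sim\pi$. Averaging (4), dividing by $k$, and using (14), we obtain

$$\min_\theta\sum_s\pi(s)f_s(\theta)\le0.$$

Each $f_s$ is convex and tends to infinity as $|\theta|\to\infty$. By the minimax theorem, any finitely many of the compact sets $\{f_s\le0\}$ intersect. Hence, all of these sets contain a common point $\theta$.

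Put $\lambda=-\rho\theta$. The inequalities $f_s(\theta)\le0$ imply that $\lambda>0$ and that $b(s)\ge w_\lambda(s)+\lambda/\rho$ for every $s$. By Fatou's lemma, along the subsequence,

$$C(\rho)\le\int_0^1(w_\lambda+\lambda/\rho)\le\int_0^1b\le\liminf C_{k,l}\le\limsup C_{k,l}\le C(\rho).$$

Equality holds throughout. Thus, $\lambda=G(z_\rho)$ and $b=w_\lambda+\lambda/\rho$ almost everywhere. Scheffé's lemma gives convergence in $L^1$. The limit does not depend on the subsequence, which completes the proof. ∎

The resulting scheduler has a simple form. Take $\rho=l/k$, and let $W_i$ be the reservation value of the posterior of MTD $i$ at opening cost $\sigma G(z_\rho)/\sqrt{\bar r}$. Algorithm 1 then ranks the candidates by

$$P_i(t)\,\max\big\{m_i,\ W_i-\sigma z_\rho/\sqrt{\bar r}\big\}. \tag{15}$$

By Theorem 1, its regret is at most $C(l/k)\,\sigma\sqrt{nlT}$ for all $n$ and $T$.

## IV. Numerical Results

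The table evaluates the bounds of Theorem 4, to two decimals, for the two configurations simulated in [1]. In those simulations, $n\epsilon$ ranges from $10$ to $100$.

| Candidates $k$ | Grants $l$ | Lower bound $2e_{k,l}$ | Upper bound $C(l/k)$ |
|---|---|---|---|
| 10 | 1 | 3.08 | 3.73 |
| 50 | 20 | 1.90 | 2.21 |

Even at these sizes, the guarantee of the explicit rule (15) is within $22\%$ and $17\%$ of the optimal constant, respectively.

As $k\to\infty$ with $l/k=0.4$, the bound $2e_{k,l}$ tends to about $1.93$, whereas $C_{k,l}$ tends to about $2.21$. Candidate sets with equal counts, which give (6), therefore do not determine the constant. The hardest sets mix well-known MTDs with poorly known ones.

## V. Conclusions

In this paper, we have determined how far the learning cost of the probabilistic sleeping MAB of [1] can be reduced in a Gaussian Bayesian model with history-dependent traffic. For fixed $k$ and $l$, the optimal worst-case regret is $(C_{k,l}+o(1))\sigma\sqrt{nlT}$ when $n$, $T/n$, and $\Gamma$ tend to infinity, and it is of smaller order when $\Gamma\to0$. We have also shown that the optimal bonus converges to a shifted reservation value as $k$ grows at a fixed load $l/k$. Our results do not determine the constant for $\Gamma$ of order one, for bounded non-Gaussian rewards, or for traffic that knows the means.
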